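# RANDOMIZED TRANSPOSE-FREE SSLE ALGORITHMS NEED NEARLY \(m^{1/3}\) LINEAR SYSTEMS FOR POSITIVE DEFINITE LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, a lower bound is proved for sequential system of linear equations (SSLE) algorithms applied to \(m\) linear complementarity constraints with a nonsymmetric positive definite matrix \(M\). The algorithm may be randomized and may use unlimited computation. It reaches \(M\) only through products with \(M\) and exact solutions of systems with matrices \(D_a+D_bM\), where \(D_a,D_b\) are nonnegative and diagonal. It has no access to \(M^T\). We show that every such algorithm needs \(\Omega(m^{1/3}/\ln^4m)\) systems in the worst case to attain relative error \(1/2\). On the class of matrices used in the proof, an iteration with one fixed coefficient matrix is optimal up to a logarithmic factor.

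*2020 Mathematics Subject Classification:* 90C33, 90C60, 68Q17.

*Keywords and phrases:* linear complementarity constraints, sequential system of linear equations, randomized algorithm, lower complexity bound.

## 1. Introduction

Many models of design and competition lead to optimization problems whose constraints describe an equilibrium, see [10]. A basic case is the program with linear complementarity constraints
\[
\min f(x,y)\quad\text{s.t.}\quad Ax\le b,\quad w=Nx+My+q,\quad 0\le w\perp y\ge0. \tag{1.1}
\]
For a P-matrix \(M\), Zhang, Zhu and Fang [16] propose an SSLE algorithm for (1.1) that solves three linear systems in each iteration. This fixes the cost of an iteration, but leaves open how many systems are needed in total. The question already arises when \(N=0\), where a feasible point requires the solution \(y^*\in\mathbb R^m\) of
\[
0\le y\perp My+q\ge0. \tag{1.2}
\]

For monotone \(M\), interior point methods use \(O(\sqrt m)\) systems per digit of accuracy [7]; see [11] for recent work on a larger class. Vladu [15] reduced the exponent to \(1/3\) for symmetric M-matrices, and Lee and Sidford [8] used random right-hand sides to save systems in linear programming. In the other direction, Todd and Ye [14] proved a lower bound with exponent \(1/3\) for long-step primal-dual methods. That bound, like those in [1, 6], concerns particular families of interior point methods. The bounds in [5, 13] hold for all randomized algorithms, but count matrix-vector products. We know no published lower bound for arbitrary algorithms that solve Newton systems of (1.2).

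In this paper, we prove such a bound for randomized algorithms that do not use \(M^T\). For every large integer \(\kappa\), we construct matrices of order at most \(\kappa^3\lceil\ln\kappa\rceil^9\), with \(\|M\|\le3\) and \(y^TMy\ge\|y\|^2/\kappa\), on which \(\Omega(\kappa/\ln\kappa)\) Newton systems are necessary. Since \(17\kappa\) systems with the single matrix \(I+M\) suffice, no choice of smoothing, active sets, weights or random sketches gains more than a logarithmic factor on this class. In terms of \(m\), the bound is \(\Omega(m^{1/3}/\ln^4m)\). We do not claim that the exponent \(1/3\) is optimal, and we do not treat symmetric matrices.

The construction is a chain of hidden random vectors, an idea that we take from Nemirovski [12]. Truncated likelihood ratios for adaptive queries appear in [13], and moments of likelihood ratios for sparse signals in [2]. The difficulty here is that every link leaks some information, and the total leak could break the chain if it were concentrated on one link. We exclude this by bounding the likelihood ratios of all segments of the chain simultaneously.

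## 2. Preliminaries and Algorithm

We write \(\|\cdot\|\) for the Euclidean and spectral norms, \(|v|\) for the componentwise absolute value, and \(\mathbf 1\) for the vector of ones. The letter \(C\) denotes absolute constants. All asymptotic statements refer to \(\kappa\to\infty\) and are uniform in the algorithm and the indices. A probability is *negligible* if it is \(O(\kappa^{-j})\) for every \(j\).

The following assumptions are used throughout.

**H 2.1.** \(\|M\|\le3\), and \(y^TMy\ge\|y\|^2/\kappa\) for all \(y\), where \(\kappa\) is a positive integer.

**H 2.2.** The method has the form of Algorithm A. Every choice is an arbitrary measurable function of the information received so far.

**Algorithm A.**

**Step 0** (Initialization): Receive \(m,\kappa,q\) and a random seed. Set \(k=1\).

**Step 1** (Choice of a system): Choose \(r\in\mathbb R^m\) and diagonal matrices \(D_a,D_b\ge0\) with \(D_a+D_b\) nonsingular.

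**Step 2** (Call): Receive \(y^k\) and \(My^k\), where
\[
(D_a+D_bM)y^k=r. \tag{2.1}
\]

**Step 3** (Update): If \(k<K\), set \(k:=k+1\) and return to Step 1. Otherwise output a point \(\hat y\).

**Remark.** (i) The Newton equations for the Fischer–Burmeister function and its smoothing in [16] have the form (2.1). So do those of primal-dual interior point and active set methods. The choice \(D_b=0\) gives products with \(M\).

(ii) Information obtained from \(M^T\), such as gradients of merit functions or the multiplier estimates in [16], is not covered.

The next bound is the classical one for Peaceman–Rachford splitting, see [9].

**Proposition 2.1.** *Under H 2.1, \(17\kappa\) systems with the matrix \(I+M\) give a point with \(\|\hat y-y^*\|\le\frac12\|y^*\|\).*

**Proof.** Put \(z^0=-q\) and \(z^{k+1}=(I-M)(I+M)^{-1}(|z^k|-q)-q\). The point \(z^*=(I-M)y^*-q\) is fixed, and \(y^*=\max(z^*,0)\). By H 2.1,
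\[
\|(I-M)z\|^2\le\Big(1-\frac1{4\kappa}\Big)\|(I+M)z\|^2 .
\]
Hence \(\|\max(z^k,0)-y^*\|\le4e^{-k/(8\kappa)}\|y^*\|\). ∎

Besides Bernstein's inequality, we use two standard estimates.

- The singular values of an \(a\times b\) standard normal matrix, \(a\ge b\), lie within \(\sqrt b+z\) of \(\sqrt a\) with probability at least \(1-2e^{-z^2/2}\) [4].
- A convex 1-Lipschitz function of independent variables in \([0,1]\) exceeds its mean by \(z\) with probability at most \(e^{-z^2/2}\) [3, Theorem 6.10].

Now we construct the hard problems. The letters \(x,f,A,b\) of (1.1) are no longer needed and will be reused. Put
\[
L=\lceil\ln\kappa\rceil,\quad p=1/\kappa,\quad n=\kappa L^9,\quad d=\kappa n,\quad T=\lfloor\kappa/1000\rfloor,
\]
\[
A=\kappa L^2,\quad \varepsilon=\sqrt{A/(3d)},\quad R=\lceil L^{3/2}\rceil,\quad \gamma=1-p,\quad \tau=0.99,\quad \sigma=0.001 .
\]
Thus \(pd=n\), \(pA=L^2\), \(A/n=L^{-7}\) and \(A^2/d=L^{-5}\).

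For each *layer* \(t=1,\dots,T\), draw \(x_t\in\{-1,0,1\}^d\) and \(G_t\in\mathbb R^{d\times2d}\), with all entries independent. An entry of \(x_t\) takes each of the values \(\pm1\) with probability \(p/2\). An entry of \(G_t\) is \(N(0,1/d)\). Let
\[
P=I-\mathbf 1\mathbf 1^T/d,\qquad f_t=x_t/\sqrt n,\qquad g_t=\gamma P|f_t| .
\]

Write \(y=(y_0,y_1^+,y_1^-,\dots,y_T^+,y_T^-)\in\mathbb R^{1+2Td}\) and \(u_t=y_t^++y_t^-\). Starting from \(\alpha_1=y_0\) and \(e_0=0\in\mathbb R^{2d}\), define
\[
\begin{aligned}
\eta_t&=\alpha_tf_t+\sigma G_te_{t-1},\\
e_t&=\big(Pu_t-\alpha_tg_t,\ \tfrac15G_te_{t-1}\big),\\
\alpha_{t+1}&=\alpha_t+\tau(g_t^Tu_t-f_t^T\eta_t).
\end{aligned}\tag{2.2}
\]
These quantities are linear in \(y\). Define a unit lower triangular matrix \(M\) and a vector \(q\) by
\[
(My)_0=y_0,\qquad (My)_t^\pm=y_t^\pm\mp\gamma\eta_t,\qquad q=(-1,0,\dots,0)^T. \tag{2.3}
\]
The noise \(\sigma G_te_{t-1}\) hides \(f_t\) and vanishes at the solution. The last line of (2.2) keeps \(M\) positive definite in spite of the noise.

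**Lemma 2.1.** *Outside an event of negligible probability, \(\|f_t\|\) and \(\|g_t\|\) are \(1+o(1)\) for all \(t\), and \(M\) satisfies H 2.1. The solution of (1.2) is then*
\[
y_0^*=1,\qquad y_t^{*\pm}=\gamma\alpha_t^*\max(\pm f_t,0),\qquad 0.99\le\alpha_t^*\le1 .
\]

**Proof.** We may assume \(\|f_t\|=1+o(1)\) and \(\|G_t\|\le5/2\). Then \(\ell_t:=\|f_t\|^2-\|g_t\|^2=(3+o(1))/\kappa\). Put
\[
\rho_t=Pu_t-\alpha_tg_t,\qquad \xi_t=\sigma G_te_{t-1},\qquad \Delta_t=g_t^T\rho_t-f_t^T\xi_t-\ell_t\alpha_t .
\]
Since \(\alpha_{t+1}=\alpha_t+\tau\Delta_t\), expansion gives
\[
\|\eta_t\|^2-\|Pu_t\|^2=\frac{\alpha_t^2-\alpha_{t+1}^2}{\tau}+\tau\Delta_t^2+\|\xi_t\|^2-\|\rho_t\|^2-\ell_t\alpha_t^2 .
\]
From (2.2), \(\sum\|e_t\|^2\le\frac43\sum\|\rho_t\|^2\). Therefore
\[
\sum\|\xi_t\|^2\le9\sigma^2\sum\|\rho_t\|^2,\qquad \sum\Delta_t^2\le(1+3\sigma+o(1))^2\sum(\|\rho_t\|^2+\ell_t\alpha_t^2).
\]
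As \(\tau(1+3\sigma)^2+9\sigma^2<1\), summation yields \(\|\eta\|^2\le\|u\|^2+2y_0^2\).

Now \(\|y^+-y^-\|^2+\|u\|^2+2y_0^2=2\|y\|^2\). Hence \((y^+-y^-)^T\eta\le\|y\|^2\) and \(\|M-I\|\le2\), which gives H 2.1.

At the stated point, induction gives \(e_t=0\), \(\eta_t=\alpha_t^*f_t\) and \(\alpha_{t+1}^*=(1-\tau\ell_t)\alpha_t^*\). Thus \((My^*+q)_t^\pm=y_t^{*\mp}\), and (1.2) holds. ∎

Solving (2.1) row by row gives the following description of a call.

**Lemma 2.2.** *For the matrix (2.3), a call determines in advance \(y_0\), vectors \(r_t\), and diagonal matrices \(D_t\) with \(\|D_t\|\le1\), such that*
\[
u_t=D_t\eta_t+r_t. \tag{2.4}
\]
*Its answer is equivalent to the list \(\eta_1,\dots,\eta_T\).*

## 3. Concealment of the Random Vectors

In this section, we show that the vectors \(x_t\) remain hidden as long as the calls are weakly correlated with them. We fix the random seed, so that the algorithm is deterministic.

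A superscript \(l\) on a quantity in (2.2) denotes its value in call \(l\). For \(\lambda\in\mathbb R^k\) we write \(\eta_t(\lambda)=\sum_l\lambda_l\eta_t^l\), and similarly for the other quantities. The algorithm knows \(X_t=(Pu_t,\eta_t/(5\sigma))\), and
\[
e_t=X_t-\alpha_t\big(g_t,f_t/(5\sigma)\big). \tag{3.1}
\]
We call a layer \(s\ge2\) *quiet after \(k\) calls* if \(\|x_{s-1}\|^2\le2n\) and, for all \(\lambda\in\mathbb R^k\),
\[
\max\big\{|\alpha_{s-1}(\lambda)|,\ |g_{s-1}^Tu_{s-1}(\lambda)|,\ |f_{s-1}^T\eta_{s-1}(\lambda)|\big\}\le\varepsilon\|X_{s-1}(\lambda)\| .
\]
By convention, all layers are quiet after zero calls.

Fix \(t\ge2\) and \(1\le k\le\kappa\), and condition on \((x_s,G_s)_{s<t}\). We call \(x=(x_t,\dots,x_T)\) a *configuration*. The following objects belong to a layer \(s\ge t\), whose index is usually omitted.

**Normalized answers.** Gram–Schmidt orthogonalization of \(X_{s-1}^1,\dots,X_{s-1}^k\) gives vectors \(\lambda^l\), supported on the first \(l\) entries, for which the \(X_{s-1}(\lambda^l)\) are orthonormal. At a linearly dependent step we put \(\lambda^l=0\) instead. Let \(h_l=\sqrt d\,\eta_s(\lambda^l)/\sigma\). If \(\lambda^l=0\), let \(h_l\) be an independent standard normal vector. Put \(H=(h_1,\dots,h_k)\).

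At a quiet layer, \(X_{s-1}(\lambda)=0\) implies \(\alpha_s(\lambda)=0\) and \(\eta_s(\lambda)=0\). Hence
\[
(\eta_s,\alpha_s)(\lambda)=\sum_l\langle X_{s-1}(\lambda),X_{s-1}(\lambda^l)\rangle\,(\eta_s,\alpha_s)(\lambda^l). \tag{3.2}
\]
We use the formula for \(\eta_s\) to define a run of the algorithm from an arbitrary array \(h\) of normalized answers. Then \(u_s,\eta_s,X_s\) are functions of \(h\) alone. The last line of (2.2) defines \(\alpha_s\) as a function of \(h\) and \(x_{<s}\).

**The likelihood ratio.** Let \(B\) be the \(k\times3\) matrix with rows
\[
\beta_l=\sqrt d\,\big(\alpha_{s-1},\ g_{s-1}^Tu_{s-1},\ f_{s-1}^T\eta_{s-1}\big)(\lambda^l),
\]
except that \(\beta_l=0\) if layer \(s\) is not quiet after \(l\) calls. Then \(\|B\|_F^2\le A\). Moreover, \(\beta_l\) is determined by \(x_{<s}\) and the answers preceding \(h_l\). Put
\[
v=B(1,\tau,-\tau)^T,\qquad c=v/(\sigma\sqrt n).
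\]

While the layer is quiet and \(\lambda^l\ne0\), we have \(h_l=c_lx_s+\sqrt d\,G_se_{s-1}(\lambda^l)\). By (3.1), the inner products of these vectors \(e_{s-1}(\lambda^l)\) are the corresponding entries of
\[
\Sigma=I+BJB^T/d .
\]
Here \(J\) is a symmetric \(3\times3\) matrix depending on \(x_{s-1}\), with \(\|J\|\le C\).

Let \(\Lambda_s\) be the product, over the rows \(i\) of \(H\), of the density of \(N(x_{s,i}c,\Sigma)\) divided by that of \(N(0,I)\). Gaussian regression factors \(\Lambda_s\) into one-step likelihood ratios. In step \(l\), the law of \(h_l\) is \(N(\theta_l,(1+\delta_l)I)\), where
\[
\theta_l=c_lx_s+(H-x_sc^T)\omega_l
\]
and the regression vector \(\omega_l\) is supported on the indices below \(l\). Since \(\|\Sigma-I\|\le CA/d\),
\[
\begin{gathered}
|c_l|\le\frac{C\|\beta_l\|}{\sqrt n},\qquad |\delta_l|\le\frac{C\|\beta_l\|^2}d,\qquad \|\omega_l\|\le\frac{C\|\beta_l\|\sqrt A}d,\\
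\|\omega_l-(\Sigma_{lj})_{j<l}\|\le C\|\beta_l\|A^{3/2}/d^2 .
\end{gathered}\tag{3.3}
\]

The *ideal process* is the law of \((x,h)\) with density \(\prod_{s\ge t}\Lambda_s\) relative to the prior law of \(x\) and independent standard normal answers. It agrees with the real process on the event that layers \(t,\dots,T\) are quiet after \(k\) calls.

We call layer \(s\) *regular* if it is quiet after \(k\) calls and
\[
\|H^TH/d-I\|\le1/L,\qquad \max_l\Big\|\sum_{j\le l}c_jh_j\Big\|_\infty\le1/L, \tag{3.4}
\]
\[
\|x_s\|^2\le2n,\qquad \|H^Tx_s\|\le L\sqrt{nA}. \tag{3.5}
\]

**Several configurations.** Let \(x^1,\dots,x^r\) be configurations, with \(r\le R\). We say that layer \(s\) is *driven* by them if each \(h_l\) is drawn from the standard normal density multiplied by their \(r\) one-step likelihood ratios and divided by a normalizing constant \(I_l\). This conditional law is normal. Its standardized innovations form a standard normal \(d\times k\) matrix \(Y\). For \(r=1\) we recover the ideal process.

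Primes will denote the objects belonging to a second configuration \(x'\). With a sufficiently large \(C\), put
\[
\psi_s(x,x')=\sum_l\theta_l^T\theta_l'+\frac Cd\sum_l\|\beta_l\|^2\|\beta_l'\|^2+\frac{CRA^2}d\Big(\frac{|x_s^Tx_s'|}n+\frac{LA}d\Big).
\]

**Lemma 3.1.** (i) *If layer \(s\) is regular for \(x^1,\dots,x^r\), then \(\sum_l\ln I_l\le\sum_{i<j}\psi_s(x^i,x^j)\).*

(ii) *If \(r\le2\), all \(\|x_s^j\|^2\le2n\), and \(\min(\|H\|,\|Y\|)\le2\sqrt d\), then*
\[
\Big\|H-Y-\sum_jx_s^j(c^j)^T\Big\|_F\le CA/\sqrt d .
\]

(iii) *In the ideal process, the probability that some layer is quiet but not regular is negligible.*

**Proof.** Put \(\pi_j=(1+\delta_l^j)^{-1}-1\) and \(\pi=\sum_j\pi_j\). Then \(\sum_j|\pi_j|\le CRA/d=o(1)\). The driven law has mean \(\sum_j(1+\pi_j)\theta_l^j/(1+\pi)\) and covariance \(I/(1+\pi)\), and
\[
\ln I_l=\frac d2\ln\frac{\prod_j(1+\pi_j)}{1+\pi}+\frac{\|\sum_j(1+\pi_j)\theta_l^j\|^2}{2(1+\pi)}-\frac12\sum_j(1+\pi_j)\|\theta_l^j\|^2 .
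\]
Separating equal and unequal indices, we obtain
\[
\ln I_l\le\sum_{i<j}\Big(\langle\theta_l^i,\theta_l^j\rangle+\frac{CRA}d|\langle\theta_l^i,\theta_l^j\rangle|\Big)+C\sum_{i\ne j}|\pi_i|\big(d|\pi_j|+\|\theta_l^j\|^2\big).
\]
At a regular layer, (3.3)–(3.5) give \(\|\theta_l\|\le C\|\beta_l\|\) and
\[
|\theta_l^T\theta_l'|\le C\|\beta_l\|\|\beta_l'\|\big(|x_s^Tx_s'|/n+LA/d\big).
\]
Summing over \(l\) proves (i).

By (3.3), the norm in (ii) is at most \(C(A/d)(\|H\|+\|Y\|+\sqrt A)\). Since \(\|x_s^j(c^j)^T\|\le C\sqrt A\), both \(\|H\|\) and \(\|Y\|\) are then at most \(3\sqrt d\). This proves (ii).

For (iii), the following bounds fail with negligible probability:
\[
\|x_s\|^2\le2n,\qquad \|Y^TY/d-I\|\le C\sqrt{\kappa/d},\qquad \|Y^Tx_s\|\le C\sqrt{n\kappa}.
\]
Each coordinate of \(\sum_{j\le l}c_jY_j\) is a martingale with conditionally normal increments of total variance at most \(CL^{-7}\). Its absolute value reaches \(1/(2L)\) with probability at most \(2e^{-L^5/C}\). Now apply (ii). ∎

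Let \(\nu_s\) be the probability law on \(x_s\) proportional to \(\Lambda_s\) times the prior, with \(h\) and \(x_{<s}\) fixed. Define
\[
F(z)=e^{z-\|c\|^2/2}-1-z,\qquad \vartheta^\pm=\sqrt p\,F(\pm Hc),
\]
where \(F\) acts componentwise.

**Lemma 3.2.** *Suppose that layer \(s\) is quiet and (3.4) holds. Under \(\nu_s\), the entries of \(x_s\) are independent, and each is nonzero with probability \((1+o(1))p\). With errors measured in the Euclidean norm,*
\[
\begin{aligned}
\mathbb E|x_s|/\sqrt p&=\sqrt p\,\mathbf 1+\tfrac12(\vartheta^++\vartheta^-)+o(1),\\
\mathbb Ex_s/\sqrt p&=\sqrt p\,Hc+\tfrac12(\vartheta^+-\vartheta^-)+o(1).
\end{aligned}\tag{3.6}
\]
*Moreover, \(\|\vartheta^\pm\|\le C\sqrt A/L\), \(\|\mathbb Ex_s\|\le C\sqrt{pA}\), and (3.5) has \(\nu_s\)-probability at least \(1/2\).*

**Proof.** The weight of \(x_{s,i}=0\) is \(1-p\). The weights of \(x_{s,i}=\pm1\) are
\[
\tfrac p2\exp\big(\pm(H\Sigma^{-1}c)_i-\tfrac12c^T\Sigma^{-1}c\big).
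\]
Replacing \(\Sigma\) by \(I\) changes the vector of exponents by at most \(C(A/\sqrt d)\|c\|=o(1)\) in norm. Normalizing the weights contributes at most \(Cp^{3/2}\sqrt d=o(1)\) to (3.6). This proves the first assertions.

The two norm bounds follow from \(\sqrt p\,\|Hc\|\le C\sqrt A\) and \(|F(z)|\le C(z^2+\|c\|^2)\) for \(|z|\le1\). Finally,
\[
\mathbb E\|H^Tx_s\|^2\le CdpA+2p\|H\|_F^2\le CnA .
\]
The inequalities of Markov and Chebyshev give the last assertion. ∎

**Lemma 3.3.** *Let layer \(s\) be driven by \(x,x'\). Put \(\phi(z)=e^z-1-z\) and*
\[
\varrho_s(x,x')=\max_\pm\big|\langle\vartheta^\pm,\vartheta'^\pm\rangle-n\phi(c^Tc')\big| .
\]
*For an absolute constant \(C_0\), the integral of \(\exp(\varrho_s^2/(C_0L^2))\) over the event that layer \(s\) is regular for both configurations is at most \(e^{L^2}\).*

**Proof.** We treat the plus sign; the other is the same. Put \(\zeta=Yc\), \(\zeta'=Yc'\) and \(z=c^Tc'\). On the stated event, Lemma 3.1(ii) gives
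\[
\|Hc-\zeta\|_1+\|Hc'-\zeta'\|_1\le CA .
\]
It also shows that all partial sums of \(\zeta\) and \(\zeta'\) are \(o(1)\) in the maximum norm. Write \(\bar F\) for the function \(F\) belonging to \(x'\). Then \(\langle\vartheta^+,\vartheta'^+\rangle\) differs from \(p\sum_iF(\zeta_i)\bar F(\zeta_i')\) by at most \(CpA=CL^2\).

Insert independent Brownian bridges, so that the columns of \(Y\) become increments of a Brownian motion. For one coordinate, let \(\mathcal E,\mathcal E',\mathcal E''\) be the exponential martingales of \(\zeta_i,\zeta_i',\zeta_i+\zeta_i'\). Then
\[
\begin{aligned}
F(\zeta_i)\bar F(\zeta_i')-\phi(z)={}&e^z(\mathcal E''-1)-(1+z)(\mathcal E+\mathcal E'-2)\\
&+\big[\zeta_i+\zeta_i'+(\zeta_i\zeta_i'-z)-\mathcal E(\zeta_i'-z)-\mathcal E'(\zeta_i-z)\big].
\end{aligned}
\]
The expressions \(\mathcal E''-1\), \(\mathcal E+\mathcal E'-2\) and the bracket are final values of local martingales starting at zero. In the bracket, \(z\) is read as the running covariation of \(\zeta_i\) and \(\zeta_i'\).

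Stop when some coordinate of \(\zeta\) or \(\zeta'\) reaches absolute value one. After summation over \(i\) and multiplication by \(p\), each stopped martingale \(W\) has quadratic variation at most \(Cp^2dA/n=CL^2\). Hence \(\mathbb E\exp(W^2/(4CL^2))\le2\).

Given answers in the stated event, the bridges cause no stopping with probability at least \(1/2\), because their contributions have variances at most \(CL^{-7}\). The coefficients \(e^z\) and \(1+z\) are bounded and do not depend on \(i\). Convexity of \(W\mapsto\exp(W^2)\) now gives the claim for large \(C_0\). ∎

We next define truncated likelihood ratios for segments of the chain. For \(t-1\le a\le b\le T\), proceed by downward induction on \(a\) and put
\[
w_{a,b}=\prod_{a<s\le b}\Lambda_s1_{\{s\text{ regular}\}}\prod_{a<a'<b'\le b}1_{\{Z_{a',b'}\le2\}} .
\]
Let \(\mu_{a,b}\) be the measure on \((x_{a+1},\dots,x_b)\) with density \(w_{a,b}\) relative to the prior, and let \(Z_{a,b}\) be its mass. Both depend only on \(h\) and \(x_{\le a}\), and \(Z_{a,a}=1\).

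For fixed \(x_{\le a}\), let \(\mathbb E_a\) denote expectation when the layers up to \(a\) follow the ideal process and the later layers give standard normal answers.

**Lemma 3.4.** *For \(a<T\), the number \(\mathbb E_a\big[Z_{a,T}1_{\{\max_bZ_{a,b}>2\}}\big]\) is negligible.*

**Proof.** *(1) Domination.* If \(a<s<b\), then \(w_{a,b}\le w_{a,s}w_{s,b}1_{\{Z_{s,b}\le2\}}\). Therefore, for \(a<s\le b\),
\[
\text{the marginal of }\mu_{a,b}\text{ on }x_{\le s}\text{ is at most }2\mu_{a,s}. \tag{3.7}
\]
Let \(\bar\mu_s\) be the marginal of \(\mu_{a,s}\) on \(x_{<s}\). Given \(x_{<s}\), the law of \(x_s\) under \(\mu_{a,s}\) is \(\nu_s\) conditioned on (3.5). By Lemma 3.2 and (3.7),
\[
\mu_{a,s}\le2\bar\mu_s\otimes\nu_s,\qquad \bar\mu_s\le2\mu_{a,s-1}. \tag{3.8}
\]
For \(s=a+1\), the second inequality requires \(Z_{a,a+1}\le2\).

*(2) Exceptional events.* Put \(\Psi_b=\sum_{a<s\le b}\psi_s\), and define
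\[
\mathcal M_b=\int\exp\Big(-\sum_{i<j}\Psi_b(x^i,x^j)\Big)d\mu_{a,b}^{\otimes R},\qquad
\mathcal N_b=\int\exp\Big(\frac{\varrho_b^2}{C_0L^2}-\Psi_b\Big)d\mu_{a,b}^{\otimes2}.
\]
Drive the layers \(a+1,\dots,b\) by the configurations being integrated. The density of this process, relative to the law defining \(\mathbb E_a\), is the product of their \(\Lambda_s\) divided by the product of all \(I_l\). Lemmas 3.1(i) and 3.3 thus give \(\mathbb E_a\mathcal M_b\le1\) and \(\mathbb E_a\mathcal N_b\le e^{L^2}\). Outside an event of negligible probability,
\[
\mathcal M_b\le2^{R-1},\qquad \mathcal N_b\le e^{2L^2}\qquad\text{for all }b. \tag{3.9}
\]

Assume (3.9). For the objects of layer \(s\), put
\[
U_s=\Big\|\int1_{\{s\text{ quiet}\}}\,vv^T\,d\mu_{a,s-1}\Big\| .
\]
Let \(V_s\) be the largest of the three corresponding norms with a column of \(B\) in place of \(v\). We prove by induction on \(s\) that
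\[
U_s+V_s\le C(2^{a-s}A+L^2),\qquad Z_{a,s}\le2. \tag{3.10}
\]
The first bound holds for \(s=a+1\), since \(\|B\|_F^2\le A\). Suppose that it holds for \(s\le b\), and that the second holds for \(s<b\).

*(3) The bound on \(Z_{a,b}\).* Put \(\mu=\mu_{a,b}/\max(1,Z_{a,b})\). By (3.7) and (3.8), its marginal on \(x_{\le s}\) has density at most 8 relative to \(\mu_{a,s-1}\otimes\nu_s\). When \(b=a+1\), this follows from the normalization and the first part of (3.8).

Let \(\bar x(x_{<s})\) be the \(\nu_s\)-integral of \(x_s\) times this density. The covariance of \(\nu_s\) is at most \(2pI\), so Lemma 3.2 gives \(\|\bar x\|\le C\sqrt{pA}\). For vector functions \(z,z'\) and any measure, the Cauchy–Schwarz inequality gives
\[
\Big\|\int zz'^T\Big\|_F^2\le\Big\|\int zz^T\Big\|\int\|z'\|^2 .
\]
Apply this to \(c\) and \(\bar x\), and to the columns of \(B\) and \(BJ\). We obtain
\[
\Big\|\int c\,x_s^Td\mu\Big\|_F^2\le\frac{CV_sA}d,\qquad \Big\|\int(\Sigma-I)\,d\mu\Big\|_F^2\le\frac{CV_sA}{d^2}.
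\]
By (3.3), \(\theta_l=c_lx_s+\sum_{j<l}\Sigma_{lj}h_j+O(\|\beta_l\|A/d)\). Hence
\[
\int\sum_l\theta_l^T\theta_l'\,d\mu^{\otimes2}=\sum_l\Big\|\int\theta_l\,d\mu\Big\|^2\le\frac{CV_sA}d+\frac{CA^3}{d^2}.
\]
For the other terms of \(\psi_s\), we have
\[
\sum_l\Big(\int\|\beta_l\|^2d\mu\Big)^2\le CV_sA,\qquad
\int|x_s^Tx_s'|\,d\mu^{\otimes2}\le\sum_i\Big(\int|x_{s,i}|\,d\mu\Big)^2\le Cnp .
\]
The induction hypothesis gives \(\sum_{s\le b}V_s\le CA\). Summing over at most \(\kappa\) layers, we find
\[
\int\Psi_b\,d\mu^{\otimes2}\le CRA^2/d=o(R^{-2}). \tag{3.11}
\]
If \(Z_{a,b}\ge1\), then \(\mu\) is a probability measure, and Jensen's inequality yields
\[
Z_{a,b}^R\le2\mathcal M_b. \tag{3.12}
\]
Thus \(Z_{a,b}\le2\) by (3.9). For \(b=a+1\), the derivation of (3.12) does not use (3.9).

*(4) The nonlinear part of the means.* By (3.11), \(\int\Psi_b\,d\mu_{a,b}^{\otimes2}\le1\) for large \(\kappa\). Jensen's inequality applied to \(\mathcal N_b\) then gives \(\int\varrho_b^2\,d\mu_{a,b}^{\otimes2}\le CL^4\).

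The matrix \(\int\vartheta^\pm(\vartheta^\pm)^Td\mu_{a,b}\) has the same norm as the integral operator with kernel \(\langle\vartheta^\pm,\vartheta'^\pm\rangle\). Split this kernel into \(n\phi(c^Tc')\) and a remainder. The remainder has Hilbert–Schmidt norm at most \(CL^2\). The first part is symmetric and nonnegative, and its row integrals are at most
\[
n\int(c^Tc')^2\,d\mu_{a,b}(x')\le C\|c\|^2U_b\le CL^{-7}U_b .
\]
Schur's test gives
\[
\Theta:=\max_\pm\Big\|\int\vartheta^\pm(\vartheta^\pm)^Td\bar\mu_b\Big\|\le CL^{-7}U_b+CL^2. \tag{3.13}
\]

*(5) Passage to layer \(b+1\).* Let \(\tilde\lambda^l\) be the Gram–Schmidt vectors of layer \(b+1\). Let \(\Xi\) have columns \(Pu_b(\tilde\lambda^l)\), and put
\[
S_{lj}=\langle X_{b-1}(\tilde\lambda^l),X_{b-1}(\lambda^j)\rangle .
\]
By (3.2), the vectors \(X_b(\tilde\lambda^l)\) are the columns of the matrix with blocks \(\Xi\) and \(HS^T/(5\sqrt d)\). They are orthonormal or zero. Hence \(\|\Xi\|\le1\) and, by (3.4), \(\|S\|\le6\). Also \(\Xi^T\mathbf 1=0\).

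If layer \(b+1\) is quiet, the three columns of its matrix \(B\) are
\[
Sv,\qquad \gamma\,\Xi^T|x_b|/\sqrt p,\qquad S(v+\rho),
\]
where
\[
\rho=\sigma\frac{H^T}{\sqrt d}\frac{x_b}{\sqrt p}-v .
\]
Its vector \(v\) is therefore \((1-\tau)Sv+\tau\gamma\,\Xi^T|x_b|/\sqrt p-\tau S\rho\). By (3.6),
\[
\mathbb E_{\nu_b}\rho=\Big(\frac{H^TH}d-I\Big)v+\frac{\sigma H^T}{2\sqrt d}(\vartheta^+-\vartheta^-)+o(1).
\]
Both \(x_b/\sqrt p\) and \(|x_b|/\sqrt p\) have covariance at most \(2I\) under \(\nu_b\). Test these vectors against a unit vector, and use (3.6), (3.8) and Minkowski's inequality. This gives
\[
\sqrt{U_{b+1}}\le2(0.06+6/L)\sqrt{U_b}+C\sqrt\Theta+C,\qquad V_{b+1}\le C(U_b+\Theta+1).
\]
By (3.13), \(U_{b+1}\le U_b/2+CL^2\) and \(V_{b+1}\le C(U_b+L^2)\). These constants do not depend on the one in (3.10), so the induction is complete.

*(6) Conclusion.* We have shown that \(\max_bZ_{a,b}>2\) has negligible probability. By (3.7), and by (3.12) with \(b=a+1\), we always have
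\[
Z_{a,T}\le2Z_{a,a+1}\le4+2^{3-R}\mathcal M_{a+1}.
\]
Since \(\mathbb E_a\mathcal M_{a+1}\le1\), the lemma follows. ∎

**Theorem 3.1.** *Let \(1\le k\le\kappa\) and \(2\le t\le T\), or let \(k=0\) and \(1\le t\le T\). Let \(\Pi\) be an orthogonal projector of rank at most \(\kappa\) with \(\Pi\mathbf 1=0\), and let \(D\) be diagonal with \(\|D\|\le1\). Suppose that both are functions of \((x_s,G_s)_{s<t}\) and the first \(k\) answers. Then, outside an event of negligible probability, quietness of layers \(t,\dots,T\) after \(k\) calls implies*
\[
\|\Pi g_t\|\le\varepsilon L^{-1/5},\qquad |g_t^TDf_t|\le1/L. \tag{3.14}
\]

**Proof.** First draw \(x_t\) from \(\nu_t\), under the hypotheses of Lemma 3.2. By (3.6),
\[
\mathbb E\|\Pi|x_t|\|/\sqrt p\le\sqrt{2\kappa}+C\sqrt A/L\le C\sqrt A/L .
\]
The concentration bound for convex functions, with \(z=L^{3/4}\), gives \(\sqrt d\,\|\Pi g_t\|\le C\sqrt A\,L^{-1/4}\) except with negligible probability.

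Next, \(|g_t^TDf_t|\le|\mathbf 1^TDx_t|/n\). The mean of \(\mathbf 1^TDx_t\) is \(O(\sqrt{nA})\), and its variance is at most \(2n\). Bernstein's inequality gives the second bound. So (3.14) fails with negligible \(\nu_t\)-probability. For \(k=0\), the same calculation with the prior proves the theorem.

For \(k\ge1\), we may work in the ideal process. By Lemma 3.1(iii), it is enough to consider the event that all layers \(t,\dots,T\) are regular.

Suppose that some \(Z_{a,b}>2\), and take the largest such \(a\). Then \(\prod_{s>a}\Lambda_s=w_{a,T}\). Integrating over \(x_{>a}\) and applying Lemma 3.4 shows that this case has negligible probability.

Otherwise the density of the process is \(w_{t-1,T}\), and \(Z_{t-1,t}\le2\). By (3.7) and (3.8), the marginal of \(\mu_{t-1,T}\) on \(x_t\) is at most \(8\nu_t\). Since \(\Pi\) and \(D\) are functions of \(h\), the first part of the proof applies. ∎

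## 4. Lower Bound on the Number of Linear Systems

We first show that one call can disturb at most \(L\) further layers.

**Lemma 4.1.** *Outside an event of negligible probability, for every \(k\le\kappa\), all layers \(s>kL\) are quiet after \(k\) calls.*

**Proof.** We use induction on \(k\). Each step discards events of negligible probability, with a bound that does not depend on the earlier steps. Assume Lemma 2.1, and fix \(t>(k-1)L\).

Choose \(\lambda^*\in\mathbb R^k\), with \(\lambda_k^*=1\), such that \(e_{t-1}(\lambda^*)\) is orthogonal to \(e_{t-1}^1,\dots,e_{t-1}^{k-1}\). Take the choice of least norm. Given all the \(x_s\) and the preceding answers, \(G_te_{t-1}(\lambda^*)\) is centered normal with covariance \(\|e_{t-1}(\lambda^*)\|^2I/d\). The same holds in every earlier call. Thus \(G_t\) maps the successive orthonormalized inputs to independent \(N(0,I/d)\) vectors.

Since \(\sqrt{\kappa/d}=o(\varepsilon)\), we may assume that, for all \(\lambda\in\mathbb R^k\),
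\[
\begin{gathered}
\|G_te_{t-1}(\lambda)\|=(1+o(1))\|e_{t-1}(\lambda)\|,\qquad
|f_t^TG_te_{t-1}(\lambda)|\le o(\varepsilon)\|e_{t-1}(\lambda)\|,\\
|g_t^TD_tG_te_{t-1}(\lambda^*)|\le o(\varepsilon)\|e_{t-1}(\lambda^*)\|,
\end{gathered}\tag{4.1}
\]
where \(D_t\) belongs to call \(k\). In particular, \(\|e_{t-1}(\lambda)\|\le6\|e_t(\lambda)\|\).

By (2.4), \(u_t(\lambda^*)=D_t\eta_t(\lambda^*)+\tilde r\), where \(\tilde r\) is determined by \((x_s,G_s)_{s<t}\) and the first \(k-1\) answers. Let \(\Pi\) project onto the span of \(Pu_t^1,\dots,Pu_t^{k-1}\) and \(P\tilde r\). By the induction hypothesis and Theorem 3.1, we may assume (3.14) with \(D=D_t\).

Write any \(\lambda\) as \(\lambda'+\lambda_k\lambda^*\) with \(\lambda_k'=0\). Abbreviate \(\alpha=\alpha_t(\lambda)\) and \(e=e_t(\lambda)\). The vectors \(e_{t-1}(\lambda')\) and \(\lambda_ke_{t-1}(\lambda^*)\) are orthogonal, so each has norm at most \(6\|e\|\). Quietness after \(k-1\) calls and (3.1) give \(|\alpha_t(\lambda')|\le C\varepsilon\|e\|\). Hence
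\[
|\lambda_k\alpha_t(\lambda^*)|\le|\alpha|+C\varepsilon\|e\| .
\]

The vector \(Pu_t(\lambda)-\lambda_kPD_t\eta_t(\lambda^*)\) lies in the range of \(\Pi\) and has norm at most \(C(|\alpha|+\|e\|)\). Using (3.14) and (4.1), we obtain
\[
|g_t^Tu_t(\lambda)|\le o(1)|\alpha|+o(\varepsilon)\|e\|,\qquad
|f_t^T\eta_t(\lambda)-\alpha|\le o(1)|\alpha|+o(\varepsilon)\|e\|. \tag{4.2}
\]
On the other hand, (2.2) gives \(\big|g_t^Tu_t(\lambda)-\alpha\|g_t\|^2\big|\le\|g_t\|\|e\|\). Together with (4.2), this implies
\[
|\alpha|\le2\|e\|,\qquad |\alpha_{t+1}(\lambda)|\le0.02|\alpha|+o(\varepsilon)\|e\| .
\]

Let \(\chi_t\) be the least number such that \(|\alpha_t(\lambda)|\le\chi_t\|e_t(\lambda)\|\) for all \(\lambda\). For \(t>(k-1)L\) we have proved
\[
\chi_t\le2,\qquad \chi_{t+1}\le0.12\chi_t+o(\varepsilon).
\]
Thus \(\chi_t\le2(0.12)^{L-1}+o(\varepsilon)=o(\varepsilon)\) for \(t\ge kL\). For such \(t\), (3.1) gives \(\|e_t(\lambda)\|\le2\|X_t(\lambda)\|\). By (4.2), layer \(t+1\) is quiet after \(k\) calls. ∎

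**Theorem 4.1.** *For every sufficiently large integer \(\kappa\), there are an order \(m\le\kappa^3\lceil\ln\kappa\rceil^9\), a vector \(q\), and a distribution on unit lower triangular \(m\times m\) matrices satisfying H 2.1, with the following property. Every randomized algorithm that satisfies H 2.2 and makes*
\[
K\le\frac{\kappa}{20000\ln\kappa}
\]
*calls has negligible probability of returning a point with \(\|\hat y-y^*\|\le\frac12\|y^*\|\).*

**Proof.** Use (2.3), conditioned on the event of Lemma 2.1. The conditioning changes probabilities by a negligible amount. It is enough to treat each fixed random seed.

Append the call \(D_a=I\), \(D_b=0\), \(r=\hat y\). In this call \(D_t=0\) and \(u_t=\hat u_t:=\hat y_t^++\hat y_t^-\). Therefore \(P\hat u_t\) lies in the range of the projector used in Lemma 4.1 for \(k=K+1\). Outside an event of negligible probability, (3.14) gives
\[
|g_t^T\hat u_t|\le\varepsilon\|\hat u_t\|\qquad(t>KL).
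\]
By Lemma 2.1, \(u_t^*=\alpha_t^*g_t+o(1)\). So \(\hat u_t\) is almost orthogonal to \(u_t^*\), and \(\|\hat u_t-u_t^*\|\ge0.99-o(1)\) for \(t>KL\).

Since \(KL\le T/10\),
\[
\|\hat y-y^*\|^2\ge\frac12\sum_{t>KL}\|\hat u_t-u_t^*\|^2\ge0.43\,T .
\]
Finally, \(\|y^*\|^2\le(1+o(1))T\), which completes the proof. ∎

**Theorem 4.2.** *Let \(m\) be sufficiently large, and put \(\kappa=\lfloor m^{1/3}/\ln^3m\rfloor\). Suppose that a randomized algorithm satisfying H 2.2 attains \(\|\hat y-y^*\|\le\frac12\|y^*\|\) with probability at least \(1/m\) on every problem (1.2) of order \(m\) satisfying H 2.1. Then*
\[
K\ge\frac{m^{1/3}}{20000\ln^4m}.
\]
*On this class, the iteration of Proposition 2.1 is optimal within a factor \(O(\ln m)\) among algorithms satisfying H 2.2.*

**Proof.** The matrices of Theorem 4.1 have order at most \(m\). Extend them by an identity block, and extend \(q\) by ones. The new components of the solution are zero. A call for the extended problem is simulated by one call for the original problem. Since \(1/m\) is not negligible, Theorem 4.1 gives \(K>\kappa/(20000\ln\kappa)\). As \(\ln\kappa\le\frac13\ln m\), both claims follow. ∎

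**Remark.** Both theorems apply to (1.1) with \(N=0\), one upper level variable, and the objective \(x^2+\|y\|^2\). Degeneracy is not the cause of the bound. The answer to a given call does not depend on \(q\), and \(y^*\) is \(\kappa\)-Lipschitz in \(q\). Hence the proof of Theorem 4.1 also works for every \(q\) within distance \(1/\kappa\) of the vector in (2.3). For almost all such \(q\), the solution is almost surely nondegenerate, as assumed in [16].
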